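\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\def\bv{\pmb{v}}
\def\bw{\pmb{w}}
\def\bx{\pmb{x}}
\def\bz{\pmb{z}}
\def\bbC{\mathbb{C}}
\def\wtd{\widetilde}
\def\what{\widehat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\F}{F}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\T}{T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{A Short Proof Of The Truncated SVD Theorem For The Rectangular Multiparameter Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Zhang, and Li define a complete set of approximate eigen-tuples of a rectangular multiparameter eigenvalue problem (RMEP) through two rank-constrained minimal perturbation problems. Their main theorem evaluates one of the two infima as a sum of squared trailing singular values, and gives a condition under which truncated SVDs attain it. We prove this theorem, with no added hypothesis, from the Eckart--Young theorem and a shift of one square block by a multiple of the identity. A similar shift, combined with Atkinson's operator determinants, shows that the two infima are equal for all complex coefficient matrices with at least as many rows as columns. For more than one parameter, this equality had been proved only under extra hypotheses.
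\end{abstract}

\medskip
{\bf Keywords.} Rectangular multiparameter eigenvalue problem; minimal perturbation; truncated SVD; total least squares

\medskip
{\bf AMS subject classifications.} 65F15, 65F20, 15A18, 15A22

\section{Introduction}\label{sec:intro}
For $1\le i\le k$, let $A_i,B_{i1},\ldots,B_{ik}$ be complex $m_i\times n_i$ matrices with $m_i\ge n_i$. The {\em rectangular multiparameter eigenvalue problem\/} (RMEP) asks for scalars $\lambda_s\in\bbC$ and nonzero vectors $\bx_i\in\bbC^{n_i}$ such that
\begin{equation}\label{eq:RMEP}
A_i\bx_i=\lambda_1B_{i1}\bx_i+\cdots+\lambda_kB_{ik}\bx_i\quad\mbox{for $1\le i\le k$}.
\end{equation}
A solution $(\lambda_1,\ldots,\lambda_k,\bx_1,\ldots,\bx_k)$ is an {\em eigen-tuple}. If all the matrices are square, we speak of an MEP. We call the problem {\em complete\/} if it has $N:=n_1\cdots n_k$ eigen-tuples whose products $\bx_1\otimes\cdots\otimes\bx_k$ are linearly independent.

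An RMEP need not have any eigen-tuple. Han, Zhang, and Li \cite{hzl} therefore look for a nearest problem that has one, or that is complete. In the complete case they impose rank constraints and study two infima, $\wtd\theta_N$ and $\varphi$, recalled in section~\ref{sec:review}. Their central result \cite[Theorem~5.2]{hzl}, on which their algorithm RMEPvTSVD rests, computes $\varphi$ by truncated singular value decompositions (SVDs). Our purpose is to give a short proof of it.

\subsection{Earlier work}
For $k=1$, the minimal perturbation approach is due to Boutry, Elad, Golub, and Milanfar \cite{begm}. Ito and Murota \cite{im} reduced the search for a complete set of eigenpairs to total least squares, whose solution by the SVD is classical \cite{gvl,vhv}. In total least squares it is also known that an arbitrarily small change to a low-rank approximation can make the linear system solvable; see, e.g., \cite{dswy}.

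For $k>1$, the only proof we know is the original one \cite[Lemma~5.1]{hzl}. It constructs feasible points from the {\em trailing\/} right singular vectors. In one case it selects and inverts a nonsingular submatrix of these vectors. In the other it shifts four matrices and redefines two blocks so as to preserve an orthogonality relation. We keep its lower bound, which is the Eckart--Young theorem, and one of its four shifts. The rest can be dropped, because feasibility can be read off from the {\em leading\/} singular vectors.

\subsection{Contributions}
\begin{enumerate}
\item We prove \cite[Theorem~5.2]{hzl} in full (Theorem~\ref{thm:main}). The proof uses no trailing singular vectors and no submatrix selection, and the value of $\varphi$ is found without a case distinction.
\item We prove that $\wtd\theta_N=\varphi$ for every RMEP \eqref{eq:RMEP} (Theorem~\ref{thm:equal}). For $k=1$ this is the equivalence in \cite{im}. For general $k$, it is obtained in \cite[Theorem~5.3]{hzl} under two hypotheses and is described there as not guaranteed without them.
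\item Assuming a gap at each truncation index, we determine exactly when each infimum is attained (Corollary~\ref{cor:attain}).
\item We reprove the other theorems of \cite{hzl}, each in a few lines.
\end{enumerate}
No result of \cite{hzl} is used in any proof.

\subsection{Organization and notation}
Section~\ref{sec:review} states the minimization problems. Section~\ref{sec:one} treats one eigen-tuple, and section~\ref{sec:all}, which does not depend on it, treats a complete set. The main theorem is proved in subsection~\ref{ssec:phi}, and section~\ref{sec:concl} concludes. Appendix~\ref{sec:app} proves the two classical facts that we need.

We write $M^{\HH}$ for the conjugate transpose of $M$, and $\|M\|_2$ and $\|M\|_{\F}$ for its spectral and Frobenius norms. Its singular values are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, continued by zeros.

\section{Minimal perturbation formulations, a review}\label{sec:review}
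Collect the data of the $i$th equation and their perturbed values in
$$
M_i=[A_i,B_{i1},\ldots,B_{ik}],\qquad
\what M_i=[\what A_i,\what B_{i1},\ldots,\what B_{ik}].
$$
The {\em cost\/} of a perturbation is $f:=\sum_{i=1}^k\|\what M_i-M_i\|_{\F}^2$. The problems (4.1), (5.1), and (5.2) of \cite{hzl} are, respectively,
\begin{align}
\theta_1&:=\inf f\quad\mbox{s.t. the perturbed RMEP has an eigen-tuple},\label{eq:theta1}\\
\wtd\theta_N&:=\inf f\quad\mbox{s.t. the perturbed RMEP is complete, $\rank(\what M_i)\le n_i$ for all $i$},\label{eq:thetaN}\\
\varphi&:=\inf f\quad\mbox{s.t. $\what A_i=\textstyle\sum_{s=1}^k\what B_{is}X_{is}$, $\rank(\what M_i)\le n_i$ for all $i$},\label{eq:phi}
\end{align}
where the matrices $X_{is}\in\bbC^{n_i\times n_i}$ are free.

Fix any SVD $M_i=U^i\Sigma^i(V^i)^{\HH}$ with $U^i$ and $V^i$ unitary. Let $W_i$ consist of the first $n_i$ columns of $U^i\Sigma^i$, and $C_i$ of the first $n_i$ rows of $(V^i)^{\HH}$. The truncated SVD of $M_i$ is then $W_iC_i$. Split $C_i$ into {\em square\/} blocks. Its rows are orthonormal, so
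\begin{equation}\label{eq:orth}
C_i=[C_{i0},C_{i1},\ldots,C_{ik}],\qquad \sum_{s=0}^kC_{is}C_{is}^{\HH}=I_{n_i}.
\end{equation}
In the notation of \cite{hzl}, $W_i=U_1^i\Sigma_1^i$ and $C_{is}=(V^i_{s+1\,1})^{\HH}$; in particular, $\|C_{i0}\|_2=\|V_{11}^i\|_2$. Put
$$
\tau_i:=\sum_{j>n_i}\sigma_j^2(M_i),\qquad \tau:=\tau_1+\cdots+\tau_k.
$$

\begin{lemma}[Eckart and Young \cite{ey}]\label{lm:EY}
If $\rank(\what M_i)\le n_i$, then $\|\what M_i-M_i\|_{\F}^2\ge\tau_i$. Equality holds for $\what M_i=W_iC_i$, and only for this matrix if $\sigma_{n_i}(M_i)>\sigma_{n_i+1}(M_i)$.
\end{lemma}

\section{One approximate eigen-tuple}\label{sec:one}
The next statement combines Theorems 4.1 and 4.2 of \cite{hzl}. Written in terms of $M_i$, it is a case of the familiar rank-one formula for a backward error (cf.\ \cite{rg}, and \cite{begm} for $k=1$).

\begin{theorem}\label{thm:one}
With each $\bx_i$ ranging over the unit vectors of $\bbC^{n_i}$,
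$$
\theta_1=\inf_{\lambda_s,\,\bx_i}
\frac{\sum_{i}\|A_i\bx_i-\sum_s\lambda_sB_{is}\bx_i\|_2^2}{1+\sum_s|\lambda_s|^2}
=\min_{\gamma,\,\alpha_s,\,\bx_i}\sum_i\Big\|\gamma A_i\bx_i-\sum_s\alpha_sB_{is}\bx_i\Big\|_2^2,
$$
where the minimum is subject to $\gamma\ge0$ and $\gamma^2+\sum_s|\alpha_s|^2=1$.
\end{theorem}

\begin{proof}
Fix the $\lambda_s$ and $\bx_i$. Set $\gamma=(1+\sum_s|\lambda_s|^2)^{-1/2}$ and $\alpha_s=\gamma\lambda_s$, and form the unit vectors $\bw_i=[\gamma,-\alpha_1,\ldots,-\alpha_k]^{\T}\otimes\bx_i$. The $i$th perturbed equation reads $\what M_i\bw_i=0$. It implies $\|\what M_i-M_i\|_{\F}\ge\|M_i\bw_i\|_2$, with equality for $\what M_i=M_i(I-\bw_i\bw_i^{\HH})$. Hence the least cost is $\sum_i\|M_i\bw_i\|_2^2$, which equals both displayed objectives. As the $\lambda_s$ vary, we obtain exactly the points with $\gamma>0$. These are dense in the compact domain of the last objective, which is continuous.
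\end{proof}

\section{A complete set of approximate eigen-tuples}\label{sec:all}

\subsection{The value of $\varphi$}\label{ssec:phi}
The following is the main theorem of \cite{hzl}.

\begin{theorem}\label{thm:main}
We have $\varphi=\tau$. If $\|C_{i0}\|_2<1$ for $1\le i\le k$, then $\varphi$ is attained by the truncated SVDs $\what M_i=W_iC_i$.
\end{theorem}

\begin{proof}
Problem \eqref{eq:phi} separates over $i$, so fix $i$ and omit it from the notation. By Lemma~\ref{lm:EY}, every feasible matrix costs at least $\|WC-M\|_{\F}^2$, the sum of the squared trailing singular values. Now observe that
\begin{equation}\label{eq:key}
\mbox{$W[C_0,G_1,\ldots,G_k]$ is feasible whenever $[G_1,\ldots,G_k]\in\bbC^{n\times kn}$ has rank $n$.}
\end{equation}
Indeed, $W$ has only $n$ columns, and the equation $C_0=\sum_sG_sX_s$ is solvable.

The block $C_1+\epsilon I$ is nonsingular for all but at most $n$ values of $\epsilon$. For the other values, $W[C_0,\,C_1+\epsilon I,\,C_2,\ldots,C_k]$ is feasible by \eqref{eq:key}, and it tends to $WC$ as $\epsilon\to0$. This gives the value of the infimum. If $\|C_0\|_2<1$, then $\sum_{s\ge1}C_sC_s^{\HH}=I-C_0C_0^{\HH}$ is positive definite, so \eqref{eq:key} applies to $WC$ itself.
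\end{proof}

\begin{remark}
Since each $i$ is treated separately, this also proves \cite[Lemma~5.1]{hzl}. When $\|C_{i0}\|_2<1$, one may take $X_{is}=C_{is}^{\HH}(I-C_{i0}C_{i0}^{\HH})^{-1}C_{i0}$.
\end{remark}

\subsection{The reduced MEP}
The blocks in \eqref{eq:orth} define the {\em reduced MEP}
\begin{equation}\label{eq:MEP}
C_{i0}\bx_i=\lambda_1C_{i1}\bx_i+\cdots+\lambda_kC_{ik}\bx_i\quad\mbox{for $1\le i\le k$},
\end{equation}
which is the problem solved by RMEPvTSVD. Parts (a), (b), and (c) below contain Theorems 5.1, 5.3, and 5.4 of \cite{hzl}, respectively.

\begin{corollary}\label{cor:rest}
\begin{enumerate}[\rm(a)]
\item $\wtd\theta_N\ge\varphi$.
\item If \eqref{eq:MEP} is complete, then $\wtd\theta_N=\varphi$, and $\wtd\theta_N$ is attained by $\what M_i=W_iC_i$.
\item If $\rank(M_i)\le n_i$ for all $i$, then every eigen-tuple of \eqref{eq:MEP} solves \eqref{eq:RMEP}. If $\rank(M_i)\ge n_i$ for all $i$, then every eigen-tuple of \eqref{eq:RMEP} solves \eqref{eq:MEP}.
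\end{enumerate}
\end{corollary}

\begin{proof}
(a) The rank constraints alone give $\wtd\theta_N\ge\tau=\varphi$, by Lemma~\ref{lm:EY} and Theorem~\ref{thm:main}.

(b) Multiplying the $i$th equation of \eqref{eq:MEP} by $W_i$ shows that the matrices $W_iC_i$ are feasible for \eqref{eq:thetaN}. Their cost is $\tau$.

(c) With $\bw_i=[1,-\lambda_1,\ldots,-\lambda_k]^{\T}\otimes\bx_i$, the two problems read $M_i\bw_i=0$ and $C_i\bw_i=0$. If $\rank(M_i)\le n_i$, then $M_i=W_iC_i$. If $\rank(M_i)\ge n_i$, then $W_i$ has full column rank and $C_i=(W_i^{\HH}W_i)^{-1}W_i^{\HH}M_i$.
\end{proof}

\subsection{$\wtd\theta_N=\varphi$ without further hypotheses}
The reduced MEP need not be complete, but a small shift makes it so. That a generic MEP has $N$ eigenvalues is well known (see, e.g., \cite[section~1.2]{pv}), and joining an MEP to a decoupled one is the idea behind homotopy methods such as \cite{dyy}. We give an explicit algebraic version.

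For any MEP of the form \eqref{eq:MEP}, define the operator determinant
$$
\Delta_0=\sum_{\pi\in S_k}\sgn(\pi)\,C_{1\pi(1)}\otimes\cdots\otimes C_{k\pi(k)}\in\bbC^{N\times N}.
$$
For $1\le s\le k$, define $\Delta_s$ in the same way, with every $C_{is}$ replaced by $C_{i0}$. The next lemma belongs to Atkinson's theory \cite[Chapter~6]{atk} and is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lm:atk}
If $\Delta_0$ is nonsingular and $\Gamma:=\Delta_0^{-1}(\Delta_1+\cdots+\Delta_k)$ has $N$ distinct eigenvalues, then the MEP is complete.
\end{lemma}

\begin{theorem}\label{thm:equal}
For every RMEP \eqref{eq:RMEP}, $\wtd\theta_N=\varphi=\tau$.
\end{theorem}

\begin{proof}
Let $\Omega_i=n_1\cdots n_{i-1}\diag(0,1,\ldots,n_i-1)$, where an empty product is $1$. Let $D_i=[D_{i0},\ldots,D_{ik}]$ have the blocks $D_{i0}=\Omega_i$ and $D_{ii}=I_{n_i}$, all others being zero. Consider the MEP with data $D_i+tC_i$, where $t\in\bbC$.

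At $t=0$ we have $\Delta_0=I_N$ and $\Delta_s=I\otimes\cdots\otimes\Omega_s\otimes\cdots\otimes I$. Hence $\Gamma$ is diagonal, with entries
$$
a_1+n_1a_2+\cdots+n_1\cdots n_{k-1}a_k,\qquad a_i\in\{0,\ldots,n_i-1\}.
$$
These are the distinct integers $0,\ldots,N-1$. Thus $\det\Delta_0$ and the discriminant of the characteristic polynomial of $\Gamma$ are rational functions of $t$ that are defined and nonzero at $t=0$. By Lemma~\ref{lm:atk}, the MEP is complete for all but finitely many $t$.

Scaling the data by $\epsilon=1/t$ does not change the eigen-tuples, and multiplying the $i$th equation by $W_i$ loses none of them. Therefore $\what M_i=W_i(C_i+\epsilon D_i)$ is feasible for \eqref{eq:thetaN} for all but finitely many $\epsilon$. Letting $\epsilon\to0$ gives $\wtd\theta_N\le\tau$. Theorem~\ref{thm:main} and Corollary~\ref{cor:rest}(a) finish the proof.
\end{proof}

\subsection{When are the infima attained?}
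Problems \eqref{eq:thetaN} and \eqref{eq:phi} have the same value, but one may have a minimizer while the other has none.

\begin{corollary}\label{cor:attain}
Suppose that $\sigma_{n_i}(M_i)>\sigma_{n_i+1}(M_i)$ for $1\le i\le k$. Then
\begin{enumerate}[\rm(a)]
\item $\varphi$ is attained if and only if $\|C_{i0}\|_2<1$ for all $i$;
\item $\wtd\theta_N$ is attained if and only if \eqref{eq:MEP} is complete.
\end{enumerate}
\end{corollary}

\begin{proof}
Both infima equal $\tau$, so by Lemma~\ref{lm:EY} the only possible minimizer is $\what M_i=W_iC_i$. Each $W_i$ has full column rank and can be cancelled from the constraints. This proves (b). For (a), the equation $C_{i0}=\sum_{s\ge1}C_{is}X_{is}$ is solvable exactly when $[C_{i1},\ldots,C_{ik}]$ has the same rank as $C_i$, namely $n_i$. By \eqref{eq:orth}, this means that $I-C_{i0}C_{i0}^{\HH}$ is positive definite.
\end{proof}

\begin{example}
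Let $k=1$, let $A_1$ be a $2\times2$ Jordan block, and let $B_{11}=I_2$. Then $\tau=0$, and $\varphi$ is attained with $X_{11}=A_1$. But $\wtd\theta_N$ is not attained, since $A_1$ has no basis of eigenvectors.
\end{example}

\begin{example}
The rank constraints in \eqref{eq:thetaN} cannot be dropped from Theorem~\ref{thm:equal}. Let $k=2$, $m_i=2$, $n_i=1$, $A_i=0$, and $[B_{i1},B_{i2}]=I_2$ for $i=1,2$. Then $N=1$, and the unperturbed RMEP is complete with $\lambda_1=\lambda_2=0$. Yet $\tau=2$.
\end{example}

\section{Conclusions}\label{sec:concl}
Truncating the SVD factors the data of each equation into one tall matrix and a row of square blocks. Changing the blocks cannot violate the rank constraint, and an arbitrarily small change meets the remaining constraints. Shifting one block per equation proves the theorem of Han, Zhang, and Li. Shifting two blocks per equation shows that their two rank-constrained formulations always have the same value.

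\appendix
\section{Proofs of the two classical lemmas}\label{sec:app}
Both arguments are standard and are included to keep the paper self-contained. Theorem~\ref{thm:main} needs only the first.

\begin{proof}[Proof of Lemma~\ref{lm:EY}]
Omit the index $i$. Let $p=(k+1)n$, let $\sigma_j=\sigma_j(M)$, and let $\bv_1,\ldots,\bv_p$ be the columns of $V$. Clearly $\|WC-M\|_{\F}^2=\sum_{j>n}\sigma_j^2$. If $\rank(\what M)\le n$, choose an orthogonal projector $P$ of rank $p-n$ with $\what MP=0$. The numbers $c_j=\|P\bv_j\|_2^2$ lie in $[0,1]$ and sum to $p-n$, so $d:=\sum_{j\le n}c_j=\sum_{j>n}(1-c_j)$. Hence
$$
\|\what M-M\|_{\F}^2-\|\what M-M(I-P)\|_{\F}^2=\|MP\|_{\F}^2=\sum_j\sigma_j^2c_j
\ge\sum_{j>n}\sigma_j^2+(\sigma_n^2-\sigma_{n+1}^2)\,d.
$$
This proves the bound. If $\sigma_n>\sigma_{n+1}$, equality in the bound forces $d=0$ and $\what M=M(I-P)$. Then $I-P=C^{\HH}C$, and so $\what M=WC$.
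\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:atk}]
Let $T_{is}=I\otimes\cdots\otimes C_{is}\otimes\cdots\otimes I$, with $C_{is}$ in the $i$th place. Entries in different rows of the array $(T_{is})$ commute. Determinants formed from its columns are therefore alternating and can be expanded along any column, with the cofactors on the left. In these terms, $\Delta_0$ is the determinant of columns $1,\ldots,k$, and $\Delta_s$ has column $0$ in place of column $s$.

We claim that if $\bz_0,\ldots,\bz_k\in\bbC^N$ satisfy
\begin{equation}\label{eq:lin}
T_{i0}\bz_0=T_{i1}\bz_1+\cdots+T_{ik}\bz_k\quad\mbox{for $1\le i\le k$},
\end{equation}
then
\begin{equation}\label{eq:cramer}
\Delta_s\bz_r=\Delta_r\bz_s\quad\mbox{for $0\le s<r\le k$}.
\end{equation}
Multiply the $i$th equation by the cofactor of position $(i,r)$ in $\Delta_s$, and sum over $i$. The coefficient of $\bz_u$ becomes $\Delta_s$ with column $u$ placed in position $r$. It has a repeated column, and so vanishes, unless $u\in\{r,s\}$. For $u=r$ it is $\Delta_s$. For $u=s=0$ it is $\Delta_r$, on the left side. For $u=s\ge1$ it is $-\Delta_r$, by one column exchange, on the right side. This proves \eqref{eq:cramer}.

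Put $\Gamma_r=\Delta_0^{-1}\Delta_r$. By \eqref{eq:cramer} with $s=0$, the only possible solution of \eqref{eq:lin} for a given $\bz_0$ is $\bz_r=\Gamma_r\bz_0$. As \eqref{eq:lin} is a square linear system in $\bz_1,\ldots,\bz_k$, uniqueness implies existence for every $\bz_0$. Then \eqref{eq:cramer} with $s\ge1$ shows that the $\Gamma_r$ commute.

Let $\Gamma\bz=\mu\bz$ with $\bz\ne0$. The eigenspace is one-dimensional and invariant under each $\Gamma_r$, so $\Gamma_r\bz=\lambda_r\bz$ with $\sum_r\lambda_r=\mu$. By \eqref{eq:lin}, the matrix $T_{i0}-\sum_r\lambda_rT_{ir}$ annihilates $\bz$. Hence $C_{i0}-\sum_r\lambda_rC_{ir}$ is singular and has a null vector $\bx_i\ne0$, which yields an eigen-tuple. For $\bx=\bx_1\otimes\cdots\otimes\bx_k$, the vectors $\bx,\lambda_1\bx,\ldots,\lambda_k\bx$ satisfy \eqref{eq:lin}, and so $\Gamma\bx=\mu\bx$. The $N$ products obtained in this way are eigenvectors of $\Gamma$ for distinct eigenvalues. They are therefore linearly independent.
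\end{proof}

\end{document}
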